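# On the Solvability of the Asymmetric Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Júdice, Sherali, Ribeiro and Rosa proved that the Eigenvalue Complementarity Problem (EiCP) has a solution with a positive eigenvalue when $B$ is strictly copositive, $A$ is copositive and $-A$ is an $R_0$ matrix. Their proof rests on the existence theorem for variational inequalities, and hence on Brouwer's fixed point theorem. We give a short self-contained proof that uses only linear algebra, compactness, and the fact that a segment has two ends. The same argument allows the copositivity of $A$ to be replaced by the weaker assumption that some linear complementarity problem with matrix $-A$ is unsolvable. Brief proofs of those authors' stationary point criterion and convergence theorem are also included.

**Key Words:** eigenvalue complementarity, linear complementarity, copositive matrices, parity arguments.

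## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, where neither matrix need be symmetric. The Eigenvalue Complementarity Problem (EiCP) asks for a number $\lambda>0$ and a vector $x\neq0$ satisfying

$$w=(\lambda B-A)x,\qquad w\ge0,\quad x\ge0,\qquad x^Tw=0. \tag{1.1}$$

A matrix $M$ is *copositive* ($M\in C$) if $x^TMx\ge0$ for all $x\ge 0$, and *strictly copositive* ($M\in SC$) if this inequality is strict for all $0\ne x\ge0$. It belongs to $R_0$ if the conditions $x\ge0$, $Mx\ge0$, $x^TMx=0$ force $x=0$. Our subject is the main existence result of Júdice, Sherali, Ribeiro and Rosa [7, Theorem 2.2]: the EiCP is solvable whenever $B\in SC$, $A\in C$ and $-A\in R_0$.

For symmetric matrices, a solution is obtained by maximizing a Rayleigh quotient [13]. Without symmetry, all the proofs known to us pass through Brouwer's theorem or an equivalent of it. In [7], linear programming duality is used to identify the problem with a variational inequality on the simplex, whose solvability is then quoted, with credit to Lavilledieu and Seeger [8]. Ling, He and Qi [11, Theorem 2.1] present a more direct argument from Ky Fan's inequality. For $B=I$, Adly [1] uses the positive-part equation of [2] to describe the normalized eigenvectors as the fixed points of a map of the simplex. These reductions take only a few lines, because the difficulty lies in the quoted theorem. To complete them by the usual elementary route, one must construct arbitrarily fine triangulations of the simplex, prove Sperner's lemma by induction on the dimension, and pass to a limit.

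The proof given here is simpler as a complete argument: it needs no fixed point theorem, nonlinear map, triangulation or induction on the dimension. If the EiCP had no solution, we could move from $I$ through $B$ to $-A$ inside $R_0$, changing one column at a time. Such a change preserves the parity of the number of solutions of a suitable *linear* complementarity problem. But that problem has one solution at $I$ and none at $-A$.

The ideas behind this count are classical. Pairing the ends of segments is the device of Lemke and Howson [10] and Lemke [9], and the parity of the number of complementary solutions was studied by Murty [12]. Its invariance along paths in $R_0$ is the modulo 2 form of a known property of the degree, for which see [5] and [3, Chapter 6]. The Octahedron Lemma of discrete geometry (see [4]) is a close relative. Our contribution is the route: for a change of one column, the invariance follows from a single count, with no degree to be constructed, and this case suffices for the EiCP.

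Section 2 contains the proof and a weaker sufficient condition. Sections 3 and 4, which are independent of it, give brief proofs of the stationary point criterion and the convergence theorem of [7]. Section 5 concludes.

## 2 Existence of a Solution to the EiCP

For $q\in\mathbb R^n$, let $\mathrm{LCP}(q,M)$ denote the linear complementarity problem

$$w-Mx=q,\qquad w\ge0,\quad x\ge0,\qquad x^Tw=0. \tag{2.1}$$

We write $e_j$ for the $j$th unit vector and $e$ for the vector of ones. We begin with the effect of changing one column of $M$.

**Theorem 2.1** *Let $M$ and $M'$ agree outside column $j$, and let the segment joining them lie in $R_0$. Suppose that $q$ lies in no proper subspace spanned by columns of $I$, $M$ and $M'$. Then the numbers of solutions of $\mathrm{LCP}(q,M)$ and $\mathrm{LCP}(q,M')$ are finite and have the same parity.*

**Proof:** Give the new column $b=M'e_j$ its own variable $z$, and consider

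$$w-Mx-zb=q,\qquad (w,x,z)\ge0. \tag{2.2}$$

By the assumption on $q$, the columns of the positive variables in any solution of (2.2) span $\mathbb R^n$. So at least $n$ variables are positive, and if exactly $n$ are, their columns form a basis. In particular, a solution of either LCP has exactly $n$ positive variables and is determined by which ones they are. This proves finiteness.

For each $S\subseteq\{1,\dots,n\}$ containing $j$, let $P_S$ be the set of solutions of (2.2) with

$$w_i=0\quad(i\in S),\qquad x_i=0\quad(i\notin S).$$

This leaves $n+1$ variables. If $P_S\neq\emptyset$, their columns have rank $n$, so $P_S$ is the nonnegative part of a line.

The set $P_S$ is bounded. Otherwise the line has a direction $0\ne(w,x,z)\ge0$, which satisfies $w=Mx+zb$. Then $v=x+ze_j\ge0$ is nonzero and $v^Tw=0$. Choosing $t\in[0,1]$ with $tv_j=z$ gives $w=\big((1-t)M+tM'\big)v$, contrary to the $R_0$ assumption.

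If one of the $n+1$ variables vanishes at a point of $P_S$, then the other $n$ are positive there and their columns form a basis. That variable therefore vanishes nowhere else on the line, so $P_S$ extends from the point on exactly one side. Hence a nonempty $P_S$ is a segment with two distinct ends, which are precisely its points with exactly $n$ positive variables.

It follows that the number of pairs ($S$, end of $P_S$) is even. We sort the ends by the variable that vanishes.

- (i) $z=0$. These are the solutions of $\mathrm{LCP}(q,M)$ with $x_j>0$. Each occurs for exactly one $S$.
- (ii) $x_j=0$. With $z$ renamed $x_j$, these are the solutions of $\mathrm{LCP}(q,M')$ with $x_j>0$. Each occurs for exactly one $S$.
- (iii) $x_i=w_i=0$ for a single $i\ne j$. Each occurs for exactly two sets $S$, one containing $i$ and one not.

Thus the numbers of ends of types (i) and (ii) have the same parity. The remaining solutions of the two LCPs, those with $x_j=0$, are the same for both. $\square$

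The existence theorem now follows.

**Theorem 2.2** *Let $B\in SC$, $A\in C$ and $-A\in R_0$. Then the EiCP has a solution $x$, with $\lambda=(x^TAx)/(x^TBx)>0$.*

**Proof:** The formula for $\lambda$ follows from $x^Tw=0$, so only existence is in question. Suppose there is no solution. Then $\lambda B-A\in R_0$ for every $\lambda>0$, and also for $\lambda=0$ by hypothesis. The class $R_0$ is invariant under positive scaling and contains the convex set $SC$. It therefore contains the path formed by the segments from $I$ to $B$ and from $B$ to $-A$.

The class $R_0$ is open, because a vector witnessing $M\notin R_0$ can be taken in the compact set $\{x\ge0: e^Tx=1\}$. Hence, for some $\delta>0$, it contains every matrix within $\delta$, entrywise, of a point of the path. Divide the path into steps of entrywise size at most $\delta$, and make each step by replacing the columns one at a time. This gives matrices

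$$I=M_0,\ M_1,\ \dots,\ M_m=-A,$$

where consecutive matrices agree outside one column and are joined by a segment in $R_0$.

Choose $q<0$ outside the finitely many proper subspaces spanned by columns of these matrices. By Theorem 2.1, the numbers of solutions of $\mathrm{LCP}(q,I)$ and $\mathrm{LCP}(q,-A)$ have the same parity. The first problem has exactly one solution, $x=-q$. A solution of the second would satisfy

$$x^Tq=x^Tw+x^TAx\ge0,$$

which forces $x=0$ and then $w=q<0$. So the second problem has no solution, a contradiction. $\square$

It is also shown in [7] that, for $B\in SC$ and arbitrary $A$, system (1.1) has a solution with $x\ne0$ and $\lambda$ real. To recover this, choose $\mu$ so large that $A+\mu B\in SC$, apply Theorem 2.2 with $A+\mu B$ in place of $A$, and subtract $\mu$ from the eigenvalue. For $B=ee^T$ and $e^Tx=1$, the conclusion reads $Ax\le\lambda e$, with equality on the support of $x$. So the theorem contains the existence of symmetric equilibria in symmetric bimatrix games, which makes a count of Lemke–Howson type natural here.

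The authors of [7] ask for weaker conditions that ensure a positive eigenvalue. The proof above supplies one, since it uses the copositivity of $A$ only in its last step.

**Theorem 2.3** *Let $B\in SC$ and $-A\in R_0$. If $\mathrm{LCP}(q,-A)$ is unsolvable for some $q$, then the EiCP has a solution.*

**Proof:** The vectors $q$ for which $\mathrm{LCP}(q,-A)$ is solvable form a finite union of finitely generated cones, which is closed. Repeat the proof of Theorem 2.2, choosing $q$ in the nonempty open complement and outside the same subspaces. The problem $\mathrm{LCP}(q,I)$ still has exactly one solution, $x_i=\max\{-q_i,0\}$. $\square$

For example,

$$A=\begin{bmatrix}-1&2\\2&-1\end{bmatrix}$$

is not copositive. However, $w+Ax=q$ implies $e^Tw+e^Tx=e^Tq$, so $-A\in R_0$ and $\mathrm{LCP}(-e,-A)$ is unsolvable. The EiCP with this $A$ is therefore solvable for every $B\in SC$.

## 3 Stationary Points of the Nonlinear Programming Formulation

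From now on, $A$ and $B$ are arbitrary and $0<l<u$. To search for a solution with $x_{n+1}=\lambda^{-1}\in[l,u]$, the following program is used in [7], where $w$ abbreviates $Bx-Ay$:

$$
\begin{aligned}
\text{(NLP)}\quad\text{Minimize}\quad & f=\|y-x_{n+1}x\|_2^2+x^Tw\\
\text{subject to}\quad & w\ge0,\quad x\ge0,\quad y\ge0,\quad lx\le y\le ux,\\
& e^Tx=1,\quad e^Ty-x_{n+1}=0,\quad x_{n+1}\ge0.
\end{aligned}
$$

At a feasible point, $x_{n+1}\ge l>0$ and both terms of $f$ are nonnegative. As in [7], such a point is said to solve the EiCP when $y=x_{n+1}x$ and $x^Tw=0$, that is, when $f=0$. The next result is [7, Theorem 3.2]. The two identities in its proof are those of [7], but homogeneity replaces the computation made there.

**Theorem 3.1** *Let $\alpha_1,\alpha_2$ be the multipliers of the two equality constraints at a stationary point of NLP. That point solves the EiCP if and only if $\alpha_1=\alpha_2=0$.*

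**Proof:** Put $p=(x,y)$ and write the first row of constraints as $Gp\ge0$. Since $x_{n+1}>0$, stationarity gives a vector $\mu\ge0$ with

$$\nabla_pf=G^T\mu+(\alpha_1e,\alpha_2e),\qquad \mu^TGp=0,\qquad \partial f/\partial x_{n+1}=-\alpha_2 .$$

For fixed $x_{n+1}$, the function $f$ is a quadratic form in $p$, so $p^T\nabla_pf=2f$. Hence

$$2f=\alpha_1+\alpha_2x_{n+1},\qquad \alpha_2=2x^T(y-x_{n+1}x). \tag{3.1}$$

If both multipliers vanish, then $f=0$. If $f=0$, the second identity gives $\alpha_2=0$, and the first then gives $\alpha_1=0$. $\square$

## 4 Convergence of the Enumerative Algorithm

The algorithm of [7] builds a binary tree with NLP at its root. At each node, $[l,u]$ is replaced by a subinterval $[\bar l,\bar u]$, and some constraints $w_i=0$ or $x_i=y_i=0$ are added. Infeasible nodes are discarded. At a stationary point of the selected open node, the algorithm evaluates

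$$\theta_1=\max_i x_iw_i,\qquad \theta_2=\max_i|y_i-x_{n+1}x_i|,$$

and stops if both are at most a tolerance $\epsilon\ge0$. Otherwise it replaces the node by two children:

- (i) If $\theta_1>\theta_2$, it imposes $w_i=0$ in one child and $x_i=y_i=0$ in the other, for an index $i$ attaining $\theta_1$.
- (ii) If $\theta_1\le\theta_2$, it splits $[\bar l,\bar u]$ into two intervals, each of length at most $0.9(\bar u-\bar l)$.

It also stops when no open node remains. The following result contains [7, Theorem 4.1], whose proof defers its main step to [6]. We use the standard shrinking-interval argument of branch-and-bound.

**Theorem 4.1** *If the open nodes are exhausted, then the EiCP has no solution with $\lambda^{-1}\in[l,u]$. Along any infinite branch, every accumulation point of the computed points solves the EiCP. If $\epsilon>0$, the algorithm stops after finitely many nodes.*

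**Proof:** A solution with $\lambda^{-1}\in[l,u]$ gives a feasible point of NLP with $f=0$. If this point is feasible at a node that is branched, it is feasible at one of the children. This proves the first claim.

Along a branch, rule (i) selects each index at most once, since it requires $x_iw_i>0$. An infinite branch therefore eventually uses only rule (ii). Both $y_i$ and $x_{n+1}x_i$ lie in $[\bar lx_i,\bar ux_i]$, and $x_i\le1$, so from then on

$$\theta_1\le\theta_2\le\bar u-\bar l\longrightarrow0. \tag{4.1}$$

Every accumulation point is thus feasible for NLP with $f=0$. If $\epsilon>0$, then (4.1) and the stopping test exclude infinite branches, and a binary tree without an infinite branch is finite. $\square$

## 5 Conclusions

The existence theorem of [7] has been proved under its original hypotheses by counting the ends of finitely many segments, with no appeal to a fixed point theorem or to degree theory. For $B\in SC$ and $-A\in R_0$, the same count shows that one unsolvable linear complementarity problem with matrix $-A$ guarantees a positive complementary eigenvalue. The count relies on the finitely many faces of the nonnegative orthant, so it does not directly cover the nonpolyhedral cones and tensors treated in [11]. Whether the column exchanges lead to a useful pivoting method for the EiCP remains to be investigated.
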